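# Bayesian optimisation via density-ratio estimation under unknown noise: the limits of quantile labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimisation via density-ratio estimation (BORE) replaces each observation with a label recording whether it lies below a quantile of the data. The regret guarantee for its optimistic version, BORE++, assumes a fixed threshold and contains a noise-dependent factor that no moment assumption controls. In this paper, we determine what can be guaranteed without that factor when the threshold is the running empirical quantile used in practice. Our lower bounds cover every classifier, acquisition rule and batch design based on these labels. Over noise distributions with variance at most one, the minimax regret is $\tilde\Theta(T^{5/6})$ on two points and $T^{1-\Theta(1/K)}$ on $K$ points. For Matérn kernels of any smoothness and dimension, it is $T\exp(-\Theta(\sqrt{\log T}))$. The matching algorithms use the changes that a moving threshold causes in old labels. Quantile labels therefore suffice for vanishing average regret, but they cannot deliver the polynomial rates available from function values.

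## 1 Introduction

Bayesian optimisation (BO) usually chooses its queries by fitting a regression model to noisy function values [1]. Its regret guarantees ask little of the noise. Those for GP-UCB and its descendants depend only on a bound on the noise scale [2, 7], and a finite variance is enough on a finite search space [6].

The tree-structured Parzen estimator [3] and BORE [4] use less of the data. They mark the best fraction $\gamma$ of the observations as positive and learn to predict that mark. Oliveira, Tiao and Ramos [5] proved a regret bound for an optimistic version, BORE++, and compared it with the bound for GP-UCB. The two have the same form, except for a factor $L_\epsilon$, a Lipschitz constant of the inverse of the noise distribution function. Their proof holds the threshold fixed. The running quantile is discussed informally in their Appendix C.

The factor $L_\epsilon$ can be arbitrarily large for noise of unit variance, because a fixed threshold may lie where observations rarely fall. A running quantile always lies at an observation. One might therefore hope that it removes the factor, perhaps with a better classifier, so that labels are as useful as values.

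We show that the factor can be removed, and we determine the price. The best regret bounds that hold uniformly over the noise are:

| Search space | Minimax regret with running-quantile labels |
|---|---|
| Two points | $T^{5/6}$, up to logarithmic factors |
| $K$ points | $T^{1-\Theta(1/K)}$ |
| $[0,1]^d$ with a Matérn kernel | $T\exp(-\Theta(\sqrt{\log T}))$ |

We first present the lower bounds, which hold even if the algorithm knows the noise distribution. We then give algorithms that attain these rates without knowing it.

## 2 Background

We minimise $f:\mathcal X\to[-1,1]$ from observations $y_t=f(x_t)+\epsilon_t$, for $t=1,\dots,T$. The noise is i.i.d., with cumulative distribution function (CDF) $\Phi$ in the class

$$\mathcal N:=\{\Phi:\ \Phi\text{ is continuous and strictly increasing, with mean }0\text{ and variance at most }1\}.$$

The cumulative regret is $R_T:=\sum_{t\le T}(f(x_t)-f(x^*))$, where $x^*$ minimises $f$.

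Throughout, $\gamma\in(0,1)$ is fixed, $\bar\gamma:=\min\{\gamma,1-\gamma\}$ and $\Lambda:=\log T$. Positive constants $c,C$ may change from line to line. They depend only on $\gamma$ and, for Matérn kernels, on the kernel and the dimension. Dependence on $K$ is shown by a subscript.

### 2.1 Label-based algorithms

After $t$ evaluations, BORE computes

$$\tau_t:=\text{the }\lceil\gamma t\rceil\text{-th smallest of }y_1,\dots,y_t,\qquad z_{t,i}:=\mathbb I[y_i\le\tau_t],\quad i\le t.$$

We call $(\tau_t,z_{t,1},\dots,z_{t,t})$ the *feedback* at time $t$. An algorithm is *label-based* if each query is a measurable function of a random seed, the earlier queries and all earlier feedback. It may know $T$ and use unlimited computation.

This class contains BORE and BORE++ with any classifier trained on the labels. It also contains their batch versions, with $T$ counting evaluations, since these consult the feedback less often.

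The class probability that such a classifier estimates is

$$F_x(\tau):=\Phi(\tau-f(x)).$$

We write $F_x(I)$ for the corresponding mass of an interval $I$, and set $F_*:=F_{x^*}$. Note that $F_*\ge F_x$ as CDFs, for every $x$.

### 2.2 The guarantee for BORE++

Fix a threshold $\tau$, and suppose that $x\mapsto F_x(\tau)$ has norm at most $b$ in a reproducing kernel Hilbert space (RKHS). Theorem 3 of [5] states that, with high probability, BORE++ satisfies

$$R_T\in\mathcal O\big(L_\epsilon\sqrt T\,(b\sqrt{\xi_T}+\xi_T)\big).\tag{1}$$

Here $\xi_T$ is the maximum information gain, and $L_\epsilon$ is a Lipschitz constant of $\Phi^{-1}$ over the range of the class probabilities.

Consider $K$ points whose kernel matrix has least eigenvalue $\lambda_{\min}>0$. The norm assumption then holds with $b=\sqrt{K/\lambda_{\min}}$ for every objective, noise distribution and threshold, and $\xi_T\in\mathcal O(K\log T)$. On a finite space, the noise thus enters (1) only through $L_\epsilon$.

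## 3 Lower bounds for the BORE framework

We begin with a fixed threshold. In that case, a standard two-point argument shows that the factor $L_\epsilon$ cannot be improved.

**Lemma 1.** *Let $L\ge1/\bar\gamma$. There are $\Phi\in\mathcal N$ and two objectives on two points, with a common marginal $\gamma$-quantile $\tau$ under uniform queries and with $L_\epsilon=L$, such that the following holds. Every algorithm that sees only $\mathbb I[y_t\le\tau]$ has $\mathbb E R_T\ge c\min\{T,L\sqrt T\}$ on one of them.*

*Proof.* Choose $\Phi\in\mathcal N$ with density $1/L$ within distance $1/2$ of its $\gamma$-quantile $\tau$. Take the objectives $(\Delta,-\Delta)$ and $(-\Delta,\Delta)$, where $\Delta=c\min\{1,L/\sqrt T\}$. The label probabilities are $\gamma\pm\Delta/L$. The Kullback–Leibler (KL) divergence between the two runs is therefore at most $CT\Delta^2/L^2\le1/2$. By Pinsker's inequality, on one of the objectives the worse point receives at least half of the queries with probability at least $1/4$. ∎

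With a fixed threshold, the worst-case regret over $\mathcal N$ is therefore linear. The remaining results concern the running quantile. Their proofs are in the appendix.

### 3.1 Two points

**Theorem 1.** *Let $|\mathcal X|=2$. For all sufficiently large $T$, there is $\Phi\in\mathcal N$ such that every label-based algorithm has, on some objective,*

$$\mathbb E R_T\ge c\,T^{5/6}(\log T)^{-4/3}.$$

The hard noise has a flat valley of density $\rho$ around its $\gamma$-quantile. Inside the valley, a gap $\Delta$ changes the label probability by $\rho\Delta$, which yields total information of order $T\rho^2\Delta^2$. The threshold fluctuates by about $t^{-1/2}$ in probability mass, so it also visits the walls of the valley until time $\rho^{-2}$. There it passes about $1/\rho$ observations, which yield information $\Delta^2/\rho$. Taking $\rho\approx T^{-1/3}$ hides a gap $\Delta\approx T^{-1/6}$.

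### 3.2 Finite search spaces

With function values, the regret on $K$ points is $\mathcal O(\sqrt{KT\log T})$ uniformly over $\mathcal N$ [6]. With labels, the number of points affects the exponent of $T$.

**Theorem 2.** *Let $|\mathcal X|=K\ge3$. For all $T\ge T_0(K,\gamma)$, there is a 1-sub-Gaussian $\Phi\in\mathcal N$ such that every label-based algorithm has, on some objective,*

$$\mathbb E R_T\ge c_K\,T^{1-6/K}(\log T)^{-4}.$$

By Section 2.2, these instances satisfy the RKHS assumption of [5] at every threshold, with $b$ independent of $T$. Consequently, no label-based algorithm can replace (1) by a bound $\operatorname{poly}(b,\xi_T,\log T)\,T^{1-c}$, however small the constant $c>0$.

In the construction, an evaluation is almost exact with probability $\gamma+\eta$, and otherwise returns a large, noisy value. The threshold then excludes only the worst $\eta t$ or so of the exact evaluations. If a poor point has received a constant fraction of the first $s$ queries, its old observations keep the threshold above the exact values of all better points until a time of order $s/\eta$. Abandoning that point does not help. Meanwhile the better points are indistinguishable, and the one that the algorithm favours may be the next poor one.

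### 3.3 Matérn kernels

Let $\mathcal H_\nu$ be the RKHS of a Matérn kernel with smoothness $\nu>0$ on $[0,1]^d$, normalised so that $k(x,x)=1$. A continuous domain allows the number of these delays to grow with $T$.

**Theorem 3.** *For all sufficiently large $T$, there is a 1-sub-Gaussian $\Phi\in\mathcal N$ such that the following holds. For every label-based algorithm, there is an infinitely differentiable $f$ with $\|f\|_{\mathcal H_\nu}\le1$ and*

$$\mathbb P\Big(R_T\ge T e^{-C\sqrt{\log T}}\Big)\ge\frac12.$$

The norm bound here is on the objective, as in the analysis of GP-UCB. Under these same assumptions, algorithms that see function values achieve $\tilde{\mathcal O}(T^{(\nu+d)/(2\nu+d)})$ [7]. Label-based algorithms cannot achieve $T^{1-c}$ for any $c>0$, even in one dimension and with arbitrarily large $\nu$.

## 4 Matching algorithms

This section shows that the three rates can be attained. The algorithms use only labels, and need neither the value of $\tau_t$ nor knowledge of $\Phi$.

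### 4.1 Estimation from label changes

Suppose that the first $KM$ queries cycle through $K$ points. For some $m\le M$, call the first $n:=Km$ observations the *pilot*. Let $\hat\pi_s^{k}(x)$ be the fraction of the first $k$ observations at $x$ that have label one at time $s$.

At a time $t\ge KM$, define for every $s\in\{n,\dots,t\}$

$$
\begin{aligned}
\phi_s(x)&:=\hat\pi_s^{m}(x)-\hat\pi_t^{m}(x),\\
\tilde\pi_s(x)&:=\hat\pi_t^{M}(x)+\phi_s(x),\\
w_s(x)&:=2C_0\Big(\sqrt{\Lambda/M}+\sqrt{|\phi_s(x)|\Lambda/m}+\Lambda/m\Big),
\end{aligned}\tag{2}
$$

where $C_0$ is the absolute constant in Lemma A.1.

The quantity $\tilde\pi_s(x)$ estimates the class probability at the earlier threshold $\tau_s$. It uses the large sample at the current threshold and corrects it by the pilot labels that have changed. When few labels have changed, the correction has a small variance.

The *flip test* at time $t$ rejects a point $x$ if, for some $s$ and $x'$,

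$$\tilde\pi_s(x)+w_s(x)<\tilde\pi_s(x')-w_s(x').\tag{3}$$

**Theorem 4.** *Let $K=2$ and $m=\lceil T^{2/3}\rceil$. Alternate between the points, run the flip test with $M=t/2$ at each even $t\ge2m$, and commit to the other point as soon as one is rejected. For all sufficiently large $T$, every objective and every $\Phi\in\mathcal N$,*

$$\mathbb E R_T\le C\,T^{5/6}\log T.$$

This matches Theorem 1 up to logarithmic factors. The proof relies on the random fluctuations of the quantile. By Lemma 1, replacing the empirical quantile with the exact one would make the worst-case regret linear.

### 4.2 Moving the threshold with pivots

With more points, poor observations can hold the threshold in place. Algorithm 1 lowers it by repeatedly evaluating a promising point, which we call a pivot. The algorithm stops whenever its budget of $T$ evaluations runs out.

> **Algorithm 1.** Input: $K$ points and an accuracy $\alpha$.
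>
> 1. Set $m=\lceil\alpha^{-12}\rceil$, $M=\lceil\alpha^{-25}\rceil$, $\rho=\alpha^9$ and $B=\lceil16/\rho\rceil$.
> 2. Cycle through the points $M$ times, and set $t=KM$.
> 3. Draw $\kappa$ uniformly from $[\gamma+\rho/2,\ \gamma+3\rho/4]$, and let $S=\{x:\hat\pi_t^M(x)>\kappa\}$.
> 4. If $S\ne\emptyset$, draw a pivot uniformly from $S$, evaluate it until time $Bt$, set $t\leftarrow Bt$, and return to step 3.
> 5. Run the flip test at time $t$. Commit to a point that is not rejected, or to any point if all are rejected.

**Theorem 5.** *There is $\alpha_0(\gamma)>0$ such that the following holds. Suppose that $\alpha\le\alpha_0$ and $\max\{K,\log T\}\le1/\alpha$, and let $g=\min\{K,\lceil2\log_2(1/\alpha)\rceil\}$. For every objective and every $\Phi\in\mathcal N$, Algorithm 1 satisfies*

$$\mathbb E R_T\le2\alpha^{-27-10g}+C\alpha T.\tag{4}$$

*In particular, for all sufficiently large $T$:*

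*(a) on $K\ge2$ points, a suitable $\alpha$ gives $\mathbb E R_T\le C\,T^{1-1/(24K)}$;*

*(b) on the unit ball of $\mathcal H_\nu$, a suitable $\alpha$ and grid give $\mathbb E R_T\le T e^{-c\sqrt{\log T}}$.*

Theorems 2 and 5 place the minimax exponent on $K$ points between $1-6/K$ and $1-1/(24K)$. Theorems 3 and 5 determine the Matérn rate up to the constant multiplying $\sqrt{\log T}$. The powers of $\alpha$ were chosen to keep the proof short, and Algorithm 1 is not intended for practical use.

## 5 Related work

The closest work is that of Oliveira, Tiao and Ramos [5], whose factor $L_\epsilon$ and discussion of the moving quantile prompted our question. Song et al. [10] generalise BORE by weighting examples with utilities of the observed values. Such weights carry information beyond our feedback model. Steinberg et al. [11] prove that classifier-guided sampling distributions converge to level-set distributions. To our knowledge, the best previous lower bounds for all label-based algorithms in our setting are those inherited from value feedback. These have order $\sqrt{KT}$ on $K$ points and $T^{(\nu+d)/(2\nu+d)}$ for Matérn kernels [8], with a recent extension to general kernels by Ma and Scarlett [9].

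Logistic bandits have an inverse-slope constant similar to $L_\epsilon$, which can be removed from the leading $\sqrt T$ term [12]. Our results rule out an analogous improvement here. Other restricted forms of feedback include rankings of empirical means [13], observations censored at an external threshold [14], and the ordering of evaluations [15]. In our model, the threshold is produced by the learner's own history, and this dependence drives Theorems 2 and 3.

Several of our tools have well-known sources. Tiao et al. [4, Appendix F] observed that at most one old label changes per iteration. The random-walk behaviour of a running median underlies the random-order selection algorithm of Munro and Paterson [16]. Estimator (2) is a two-level correction in the spirit of multilevel Monte Carlo [17], and random pivots go back to Hoare [18]. Revealing an objective in stages follows the resisting-oracle method [19], and nested bumps appear in Kleinberg's lower bound for continuum-armed bandits [20].

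## 6 Conclusion

We determined how far the guarantee for BORE++ can be made independent of the shape of the noise. A fixed threshold permits no sublinear bound. The running quantile permits one, but its exponent is $5/6$ on two points and approaches one as the search space grows.

These are worst-case statements about cumulative regret, and the hard noise distributions depend on the horizon. They do not contradict (1) or predict poor performance under Gaussian noise. They also do not bound the regret of the best point queried. The exact exponent for each $K\ge3$ remains open, as does the Matérn rate when the class probabilities are also required to have uniformly bounded RKHS norm.

## References

[1] B. Shahriari, K. Swersky, Z. Wang, R. P. Adams and N. de Freitas. Taking the human out of the loop: a review of Bayesian optimization. *Proceedings of the IEEE*, 2016.

[2] N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*, 2010.

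[3] J. Bergstra, R. Bardenet, Y. Bengio and B. Kégl. Algorithms for hyper-parameter optimization. *NeurIPS*, 2011.

[4] L. C. Tiao, A. Klein, M. Seeger, E. V. Bonilla, C. Archambeau and F. Ramos. BORE: Bayesian optimization by density-ratio estimation. *ICML*, 2021.

[5] R. Oliveira, L. C. Tiao and F. Ramos. Batch Bayesian optimisation via density-ratio estimation with guarantees. *NeurIPS*, 2022. arXiv:2209.10715.

[6] S. Bubeck, N. Cesa-Bianchi and G. Lugosi. Bandits with heavy tail. *IEEE Transactions on Information Theory*, 2013.

[7] Z. Li and J. Scarlett. Gaussian process bandit optimization with few batches. *AISTATS*, 2022.

[8] J. Scarlett, I. Bogunovic and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*, 2017.

[9] C. Ma and J. Scarlett. A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.

[10] J. Song, L. Yu, W. Neiswanger and S. Ermon. A general recipe for likelihood-free Bayesian optimization. *ICML*, 2022.

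[11] D. M. Steinberg, R. Oliveira, C. S. Ong and E. V. Bonilla. Variational search distributions. *ICLR*, 2025.

[12] L. Faury, M. Abeille, C. Calauzènes and O. Fercoq. Improved optimistic algorithms for logistic bandits. *ICML*, 2020.

[13] D. Maran, F. Bacchiocchi, F. E. Stradi, M. Castiglioni, N. Gatti and M. Restelli. Bandits with ranking feedback. *NeurIPS*, 2024.

[14] J. Abernethy, K. Amin and R. Zhu. Threshold bandits, with and without censored feedback. *NeurIPS*, 2016.

[15] V. Picheny, S. Vakili and A. Artemev. Ordinal Bayesian optimisation. arXiv:1912.02493, 2019.

[16] J. I. Munro and M. S. Paterson. Selection and sorting with limited storage. *Theoretical Computer Science*, 1980.

[17] M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

[18] C. A. R. Hoare. Algorithm 65: Find. *Communications of the ACM*, 1961.

[19] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

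[20] R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. *NeurIPS*, 2004.

[21] S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.

[22] A. Dvoretzky and T. Motzkin. A problem of arrangements. *Duke Mathematical Journal*, 1947.

[23] M. Kanagawa, P. Hennig, D. Sejdinovic and B. K. Sriperumbudur. Gaussian processes and kernel methods: a review on connections and equivalences. arXiv:1807.02582, 2018.

# Appendix

## A Proofs

We first collect auxiliary results and then prove the theorems in order. Since $\Phi$ is continuous, the observations are almost surely distinct.

### A.1 Auxiliary results

The first lemma is the Vapnik–Chervonenkis relative deviation inequality for intervals [21, Theorem 5.1], combined with a union bound.

**Lemma A.1.** *Let $T\ge2$, and consider at most $T+1$ sequences, each consisting of i.i.d. real random variables. There is an absolute constant $C_0$ such that, with probability at least $1-1/T$, the following holds for every sequence, every $k\le T$ and every interval $I$:*

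$$|P_k(I)-P(I)|\le C_0\Big(\sqrt{\min\{P_k(I),P(I)\}\,\Lambda/k}+\Lambda/k\Big).$$

*Here $P$ is the law of a term and $P_k$ is the empirical measure of the first $k$ terms.*

We apply this to the noise sequence and to the observations collected at each point while cycling. We denote the resulting event by $\mathcal E$.

**Lemma A.2.** *Let $Z_k$ be a random walk started at zero, with i.i.d. increments in $[-1,1]$.*

*(a) $\mathbb P(Z_k<0\text{ for all }1\le k\le n)\ge\mathbb P(Z_n<0)/n$.*

*(b) If the increments have mean zero and variance $v>0$, then $\mathbb P(\min_{k\le n}Z_k>-u)\le3(u+1)/(v\sqrt n)$ for all $u>0$.*

*Proof.* Part (a) is the cycle argument of [22]. If $Z_n<0$, rotate the increments to start just after the last maximum of $Z_0,\dots,Z_{n-1}$. All partial sums are then negative. The $n$ rotations have the same law, which gives the bound.

For (b), let $\zeta$ be the exit time from $(-u,\sqrt n)$. By optional stopping, $\mathbb EZ_\zeta=0$, so the walk exits at the top with probability at most $(u+1)/\sqrt n$. Since $Z_\zeta\in[-u-1,\sqrt n+1]$, we also have

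$$v\,\mathbb E\zeta=\mathbb EZ_\zeta^2\le(u+1)(\sqrt n+1).$$

The event in (b) requires an exit at the top or $\zeta>n$. Markov's inequality completes the proof. ∎

The next two lemmas concern the construction for Theorems 2 and 3. A *staircase* with $H$ steps of height $a$, where $(H+1)a\le1$, is a function

$$f=a\sum_{j=1}^H(1-\psi_j).$$

Here $\psi_j:\mathcal X\to[0,1]$, we have $\psi_j=1$ wherever $\psi_{j+1}>0$, and $\psi_H$ attains the value one. Set $\psi_0\equiv1$. Then $\min f=0$, and $f\ge a$ wherever $\psi_H=0$.

Fix $0<\eta\le\bar\gamma/2$. Each evaluation is independently *clean* with probability $\gamma+\eta$. Let $N_t$ count the clean evaluations up to time $t$, and let $V_t$ be independent uniform variables on $[0,1]$. In the *ideal experiment*, the feedback is computed from

$$y_t=\begin{cases}f(x_t)+aV_t/2&\text{if evaluation }t\text{ is clean},\\ 1+V_t&\text{otherwise}.\end{cases}$$

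We write $\omega$ for the clean indicators, the variables $V_t$ and the algorithm's seed.

**Lemma A.3.** *There is a 1-sub-Gaussian $\Phi\in\mathcal N$, depending only on $\gamma,\eta,a,T$, with the following property. Every label-based algorithm under $\Phi$ can be simulated in the ideal experiment so that, for every staircase, the two laws of the queries differ in total variation by at most*

$$Ha\Lambda/\eta^2+2/T.$$

*Proof.* First use the additive noise that equals $aV_t/2$ for clean evaluations and $1+V_t$ otherwise. This differs from the ideal experiment only by a shift of at most $Ha$ in each observation that is not clean. Couple these observations maximally for $t\le\Lambda/\eta^2$. The probability of any failure is at most $Ha\Lambda/\eta^2$.

For each later $t$, Hoeffding's inequality gives $\mathbb P(N_t<\gamma t)\le e^{-2\eta^2t}\le T^{-2}$. Clean observations are below one and all others are at least one. Hence, when $N_t\ge\gamma t$, the threshold is a clean observation, and the values of the other observations do not affect the feedback. The later times therefore contribute at most $1/T$.

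Now centre the noise. This shifts all thresholds by a known constant, which the simulation can reproduce. The centred noise is supported in an interval of length two, so it is 1-sub-Gaussian. Finally, mix it with a standard Gaussian of weight $T^{-2}$. The mixture is 1-sub-Gaussian, belongs to $\mathcal N$, and changes the law of a run by at most $1/T$. ∎

**Lemma A.4.** *Run the ideal experiment with the same $\omega$ on two staircases that share $\psi_0,\dots,\psi_j$. Suppose that the queries agree up to time $t$ and that*

$$\#\{i\le t:\ i\text{ is clean and }\psi_j(x_i)>0\}<\gamma t.\tag{A.1}$$

*Then the feedback at time $t$ is the same in both runs.*

*Proof.* Let $\ell=(H-j)a$. Wherever the two objectives differ, both are at most $\ell$. An observation that differs between the runs is therefore below $\ell+a$ in both.

If $\psi_j(x)=0$, both objectives are at least $\ell+a$ at $x$. Observations that are not clean are also at least $\ell+a$. Thus every observation below $\ell+a$ is counted in (A.1), and both thresholds are at least $\ell+a$. Changing values while keeping them below this level affects neither the threshold nor any label. ∎

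The last lemma shows that movement of the threshold can take the place of a lower bound on the noise density.

**Lemma A.5.** *On $\mathcal E$, the flip test at time $t$ does not reject $x^*$. Let $x$ be any point that it does not reject, let $G$ be a convex combination of $F_*$ and $F_x$, and let $0<\rho\le\bar\gamma/8$. Suppose that*

$$|G(\tau_t)-\gamma|\le\bar\gamma/2\qquad\text{and}\qquad\max_{n\le s\le t}|G(\tau_s)-G(\tau_t)|\ge\rho.$$

*Then*

$$f(x)-f(x^*)\le\frac C\rho\Big(\sqrt{\Lambda/M}+\sqrt{\rho\Lambda/m}+\Lambda/m\Big).$$

*Proof.* Let $I_s$ be the half-open interval between $\tau_s$ and $\tau_t$. Its empirical mass in the pilot at a point $x'$ is $|\phi_s(x')|$. Applying Lemma A.1 to $I_s$ and to $(-\infty,\tau_t]$ gives

$$|\tilde\pi_s(x')-F_{x'}(\tau_s)|\le w_s(x')\quad\text{for all }s,x'.$$

Since $F_*\ge F_{x'}$, the test does not reject $x^*$.

Put $\delta:=F_*-F_x\ge0$. Because $x$ is not rejected,

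$$\delta(\tau_s)\le2w_s(x)+2w_s(x^*),\qquad n\le s\le t.\tag{A.2}$$

By continuity, the span of $\tau_n,\dots,\tau_t$ contains a closed interval $J$ with endpoint $\tau_t$ and mass $G(J)=\rho$. Let $D:=\max_J\delta$. Both $F_*(J)$ and $F_x(J)$ are at most $\rho+D$. For $\tau_s\in J$, Lemma A.1 therefore bounds $|\phi_s(x)|$ and $|\phi_s(x^*)|$ by $C(\rho+D+\Lambda/m)$. Then (A.2) yields

$$\delta(\tau_s)\le C\Big(\sqrt{\Lambda/M}+\sqrt{(\rho+D)\Lambda/m}+\Lambda/m\Big).\tag{A.3}$$

We next extend this bound to all of $J$. The thresholds $\tau_s$ and $\tau_{s+1}$ are equal or adjacent among the first $s+1$ observations. Hence every pilot observation within the span of $\tau_n,\dots,\tau_t$ is itself one of these thresholds. Given $\tau\in J$, let $\tau'$ be the closest of these thresholds to $\tau$ that lies between $\tau_t$ and $\tau$, endpoints included. No pilot observation lies strictly between $\tau'$ and $\tau$, so Lemma A.1 gives $|\delta(\tau)-\delta(\tau')|\le C_0\Lambda/m$.

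Thus the right-hand side of (A.3) also bounds $D$, after increasing $C$. Using $C\sqrt{D\Lambda/m}\le D/2+C^2\Lambda/(2m)$, we obtain

$$D\le C\Big(\sqrt{\Lambda/M}+\sqrt{\rho\Lambda/m}+\Lambda/m\Big).$$

It remains to show that $\Delta:=f(x)-f(x^*)\le CD/\rho$. Since $\Delta\le2$, we may assume that $\Delta>0$ and $D\le\rho/2$. Then $F_*(J)\ge\rho/2$, and $F_*$ takes values in $[\bar\gamma/4,1-\bar\gamma/4]$ on $J$. By Chebyshev's inequality, $J$ has length $|J|\le4/\sqrt{\bar\gamma}$.

Finally, $\delta(\tau)=F_*(\tau)-F_*(\tau-\Delta)$. Cover $J$ by $\lceil|J|/\Delta\rceil$ intervals of length $\Delta$ whose right endpoints lie in $J$. Each has $F_*$-mass at most $D$, so

$$\rho/2\le F_*(J)\le(|J|+2)D/\Delta.$$

This gives the required bound. ∎

### A.2 Proof of Theorem 1

We first construct an unnormalised noise distribution, and rescale it at the end.

**The noise.** Let $\rho=(\Lambda/T)^{1/3}$. Define a density by

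$$p(u)=\rho\,e^{\max\{|u|-2,\,0\}},\qquad-U_-\le u\le U_+,$$

continued outside this interval by continuous exponential decay at rate one. Choose $U_\pm\ge2$ so that $p(-U_-)=(\gamma-\rho)/2$ and $p(U_+)=(1-\gamma-\rho)/2$.

The mass to the left of zero is $\rho+2p(-U_-)=\gamma$, and the mass to the right is $1-\gamma$. The function $\log p$ is 1-Lipschitz, and $p=\rho$ on $[-2,2]$. The CDF $\Phi$ of $p$ satisfies

$$p(u)\le\rho+|\Phi(u)-\gamma|.\tag{A.4}$$

Indeed, $|\Phi(u)-\gamma|=\rho+p(u)$ on the two rising walls, and $p$ decreases beyond them. Since $U_\pm\le2+\log(1/\rho)$, the standard deviation is at most $C\Lambda$.

For $0<\Delta\le1$, let $f_x$ equal $-\Delta$ at $x$ and zero at the other point. We compare these objectives with $f_0\equiv0$.

**Censoring.** Let $v_t=\sqrt{\Lambda/t}$, and set

$$W_t=[\Phi^{-1}(\gamma-v_t),\ \Phi^{-1}(\gamma+v_t)]$$

if $v_t\le\bar\gamma/2$, and $W_t=\mathbb R$ otherwise. These intervals decrease with $t$. Let $\Omega$ be the event that $\tau_t$ lies in the interior of $W_t$ for every $t\le T$. Under $f_0$ the observations are i.i.d., so Hoeffding's inequality gives $\mathbb P(\Omega)\ge1-2/T$.

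In the *censored experiment*, each $y_i$ is replaced by its projection onto $W_i$ before any feedback is computed. For $i\le t$, the original and censored values have the same projection onto $W_t$. Projection also commutes with taking order statistics. Therefore, as long as the queries agree, one threshold is interior to $W_t$ exactly when the other is, and in that case the feedback agrees. By induction, for every objective and every event $A$ determined by the queries, $A\cap\Omega$ has the same probability in both experiments.

**Information.** Let $\chi_t^2$ be the chi-squared divergence of the projection of $\epsilon-\Delta$ onto $W_t$ from that of $\epsilon$. We have $|p(u+\Delta)/p(u)-1|\le2\Delta$ for all $u$. If $W_t=\mathbb R$, this gives $\chi_t^2\le4\Delta^2\le C\Delta^2v_t$.

Otherwise, the interior of $W_t$ contributes at most $8\Delta^2v_t$. It contributes zero if $v_t\le\rho$, because then $W_t\subset[-1,1]$. Each endpoint atom has mass at least $\bar\gamma/2$. By (A.4), the shift changes that mass by at most $e\Delta(\rho+v_t)$. In all cases,

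$$\chi_t^2\le C\Delta^2\big(v_t\,\mathbb I[v_t>\rho]+\rho^2\big).$$

By the chain rule, the KL divergence of the censored run under $f_x$ from that under $f_0$ is at most

$$\sum_{t\le T}\chi_t^2\le C\Delta^2(\Lambda/\rho+T\rho^2)\le C\Delta^2\Lambda^{2/3}T^{1/3}.$$

Choose $\Delta=cT^{-1/6}\Lambda^{-1/3}$, so that the total variation distance is at most $1/8$.

**Regret.** Let $A_x$ be the event that $x$ receives at most $T/2$ queries. Under $f_0$, some $x$ has $\mathbb P(A_x\cap\Omega)\ge1/2-1/T$. Under $f_x$, this event then has probability at least $1/4$ in the censored experiment, and hence in the original one. It follows that $\mathbb ER_T\ge\Delta T/8$.

Centring the noise and dividing both noise and objective by $C\Lambda$ puts the noise in $\mathcal N$. This preserves all labels and transforms the thresholds by a known affine map. The regret becomes at least $cT^{5/6}\Lambda^{-4/3}$. ∎

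### A.3 Proof of Theorem 2

Consider the $K!$ chains $\mathcal X=A_0\supset A_1\supset\dots\supset A_{K-1}$ in which each step removes one point. A chain defines a staircase with $H=K-1$ and $\psi_j=\mathbb I_{A_j}$. Set

$$B=\lceil T^{1/K}\rceil,\qquad\eta=\frac{\gamma}{5KB\sqrt\Lambda},\qquad s_j=\lceil\eta^{-2}\rceil B^{j-1}.$$

Then $s_{K-1}\ge B^K\ge T$. We work in the ideal experiment and choose $a$ at the end.

Call $\omega$ *good* if both of the following hold:

1. $N_t<\gamma t$ for all $1\le t\le s_1$.
2. $|N_t-(\gamma+\eta)t|\le\sqrt{t\Lambda}$ for all $t\le T$.

Since $\eta s_1\le2\sqrt{s_1}$, the Berry–Esseen theorem gives $\mathbb P(N_{s_1}<\gamma s_1)\ge c$. By Lemma A.2(a), condition 1 has probability at least $c\eta^2$. Condition 2 fails with probability at most $2/T$, by Hoeffding's inequality. As $K\ge3$, we have $1/T=o(\eta^2)$. Thus $\omega$ is good with probability at least $c\eta^2$.

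Fix a good $\omega$. We choose $A_1,\dots,A_{K-2}$ successively so that, for each $1\le j\le K-1$, all chains beginning with $A_0,\dots,A_{j-1}$ produce the same queries up to time $\min\{s_j,T\}$ and the same feedback before that time.

For $j=1$, this follows from condition 1 and Lemma A.4 applied with $\psi_0$. Suppose that it holds for some $j\le K-2$, and write $s=s_j$. If $s\ge T$, choose $A_j$ arbitrarily.

Otherwise, obtain $A_j$ by removing from $A_{j-1}$ a point with the most clean evaluations up to time $s$. For large $T$, at least $N_s/K\ge\gamma s/(2K)$ clean evaluations then lie outside $A_j$. For $s\le t<\min\{Bs,T\}$, we have $\sqrt{t\Lambda}\le\eta t\sqrt\Lambda$. The number of clean evaluations in $A_j$ up to time $t$ is therefore at most

$$N_t-\frac{\gamma s}{2K}\le\gamma t+2\eta\sqrt\Lambda\,Bs-\frac{\gamma s}{2K}<\gamma t.$$

Applying Lemma A.4 at these times, in order, completes the induction.

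The two possible choices of $A_{K-1}$ now produce the same $T$ queries. One of the two points of $A_{K-2}$ receives at most half of them. Making it the optimum gives $R_T\ge aT/2$.

Every good $\omega$ thus has a chain with this regret. Hence some fixed chain has $R_T\ge aT/2$ with probability at least $c\eta^2/K!$. Choose $a=c_K\eta^4/\Lambda$, with $c_K$ small enough that the error in Lemma A.3 is at most half of this probability for large $T$. Under the noise of that lemma,

$$\mathbb ER_T\ge c_K\eta^6T/\Lambda\ge c_KT^{1-6/K}\Lambda^{-4}.\qquad∎$$

### A.4 Proof of Theorem 3

Let $\lambda=\sqrt{\log T}$, $\eta=e^{-\lambda}$, $H=\lceil8\lambda\rceil+3$ and $a=e^{-C_1\lambda}$, where $C_1$ is a large constant.

**The objectives.** Set $I_\emptyset=[0,1]$. For a binary word $w$, let $I_{w0}$ and $I_{w1}$ be the second and fourth closed fifths of $I_w$. We say that a query lies in $I_w$ if its first coordinate does.

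Fix a smooth function with values in $[0,1]$ that is supported in $[0,1]$ and equals one on $[1/5,4/5]$. For $\theta\in\{0,1\}^H$, let $\psi_j$ be its rescaling to $I_{\theta_1\cdots\theta_j}$, applied to the first coordinate. These functions define a staircase $f_\theta$.

The space $\mathcal H_\nu$ is norm-equivalent to the Sobolev space of order $\nu+d/2$ on the cube [23]. With $r=\lceil\nu+d/2\rceil$, we therefore have

$$\|f_\theta\|_{\mathcal H_\nu}\le C\|f_\theta\|_{C^r}\le CHa\,5^{rH}.$$

Choose $C_1$ so that this is at most one and the error in Lemma A.3 tends to zero. We now work in the ideal experiment, with $\theta$ uniform.

**Checkpoints.** By Hoeffding's inequality, there is a constant $s_0$ such that, with probability at least $0.9$,

$$|N_t-(\gamma+\eta)t|\le t^{2/3}\quad\text{for all }t\ge s_0.\tag{A.5}$$

Take $s_0$ large enough that (A.5) implies $N_t\ge\gamma t/2$ for $t\ge s_0$.

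The first checkpoint is time one. The checkpoint following $s$ is

$$s'=\begin{cases}s+1,&s<s_0,\\ \big\lfloor\min\{(\gamma s/10)^{3/2},\ \gamma s/(10\eta)\}\big\rfloor,&s\ge s_0.\end{cases}$$

For large $s_0$ and $T$, the second case gives $s'\ge\min\{s^{5/4},se^{\lambda/2}\}$. Each such step either multiplies $\log s$ by at least $5/4$ or increases it by at least $\lambda/2$. The number of checkpoints before $T$ is therefore at most $2\lambda+\mathcal O(\log\log T)\le3\lambda$.

**Revealing the objective.** Fix an $\omega$ satisfying (A.5). We reveal the bits of $\theta$ in order, maintaining the following property: on reaching checkpoint $s$, the revealed prefix determines $x_1,\dots,x_s$ and the feedback before time $s$. This holds at $s=1$.

At checkpoint $s$, let $Q=\{x_s\}$ if $s<s_0$. Otherwise, let $Q$ be the multiset of clean queries up to time $s$. Reveal one or more bits, stopping as soon as the interval $I_w$ of the revealed prefix contains at most half of $Q$.

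If $s<s_0$, then $I_w$ contains none of $x_1,\dots,x_s$, since the intervals are nested. Thus (A.1) holds at time $s$. If $s\ge s_0$ and $s\le t<s'$, the number of clean queries in $I_w$ up to time $t$ is at most

$$N_t-N_s/2\le\gamma t+\eta s'+(s')^{2/3}-\gamma s/4\le\gamma t+\gamma s/5-\gamma s/4<\gamma t.$$

In both cases, Lemma A.4 carries the property to the next checkpoint.

The two children of an interval are disjoint, so at most one contains more than half of $Q$. Each revealed bit therefore completes the current checkpoint with conditional probability at least $1/2$. We abandon the procedure if it needs more than $H-3$ bits. This has probability at most

$$\mathbb P\big(\operatorname{Bin}(\lceil8\lambda\rceil,1/2)<3\lambda\big)=o(1).$$

Otherwise, all $T$ queries are determined while at least three uniform bits remain hidden. There are then at least eight disjoint, equally likely possibilities for $I_\theta$. At most one contains more than half of the queries, and each query outside $I_\theta$ has regret at least $a$.

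Thus $R_T\ge aT/2$ with probability at least $0.9\cdot\frac78-o(1)$ over $(\omega,\theta)$. The same bound holds for some fixed $\theta$. Lemma A.3 transfers it to additive noise, with probability at least $1/2$ for large $T$. ∎

### A.5 Proof of Theorem 4

Let $x$ be the worse point and let $\Delta>0$ be its gap. We analyse a run that alternates for all $T$ steps, which agrees with the algorithm until it commits. Set

$$n=2m,\qquad G=(F_*+F_x)/2,\qquad\rho=c_1(m\Lambda)^{-1/2},$$

where $c_1$ is a small constant. On $\mathcal E$, every even $t\ge n$ satisfies

$$|G(\tau_t)-\gamma|\le C\sqrt{\Lambda/t}\le\bar\gamma/4.\tag{A.6}$$

Condition on the first $n$ observations. Suppose first that $|F_*(\tau_n)-\gamma|>\bar\gamma/2$. On $\mathcal E$, (A.6) then gives $F_*(\tau_n)-F_x(\tau_n)\ge\bar\gamma/2$. The widths in (2) tend to zero, so by (A.2) the test rejects $x$ at time $n$. The regret is then at most $Cn$.

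In the remaining case, we show that the threshold moves. Let

$$Z_s:=\#\{i\le s:y_i\le\tau_n\}-\gamma s.$$

After time $n$, the increments of $Z_s$ over successive pairs of evaluations are conditionally i.i.d. and bounded. Their variance is at least $F_*(\tau_n)(1-F_*(\tau_n))\ge c$.

Suppose that $\mathcal E$ holds and that the interval spanned by $\tau_n,\dots,\tau_{2n}$ has $G$-mass less than $2\rho$. By Lemma A.1, it contains at most $h:=C(m\rho+\Lambda)$ of the first $2n$ observations. Exactly $\lceil\gamma s\rceil$ of the first $s$ observations are at most $\tau_s$, so

$$|Z_s|\le h+1\quad\text{for all }n\le s\le2n.\tag{A.7}$$

From the $m$ pairs in this period, form $\lceil2\Lambda\rceil$ disjoint blocks of at least $m/(4\Lambda)$ consecutive pairs. By the Berry–Esseen theorem, the increment of $Z$ over a block lies in $[-2h-2,2h+2]$ with probability at most

$$C(h+1)\sqrt{\Lambda/m}\le Cc_1+o(1)\le1/2.$$

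The blocks are conditionally independent, so (A.7) has probability at most $2^{-2\Lambda}\le1/T$.

Outside events of total probability at most $2/T$, we may therefore assume that $\mathcal E$ holds and that $\tau_n,\dots,\tau_{2n}$ span a $G$-mass of at least $2\rho$. Together with (A.6), this verifies the hypotheses of Lemma A.5 at every even $t\ge2n$. If $x$ is not rejected at such a time, then

$$t\Delta\le Ct\Big(\Lambda\sqrt{m/t}+\Lambda^{3/4}m^{-1/4}+\Lambda^{3/2}m^{-1/2}\Big)\le CT^{5/6}\Lambda.$$

The optimum is never rejected on $\mathcal E$, so there is no regret after committing. The total regret is at most $Cn+CT^{5/6}\Lambda$. The exceptional events add at most four to its expectation. ∎

### A.6 Proof of Theorem 5

Since $R_T\le2T$, we may assume that $T>\alpha^{-27-10g}$. In particular, $\mathcal E$ fails with probability at most $\alpha$.

Let $\varepsilon:=2C_0\sqrt{\Lambda/M}\le2C_0\alpha^{12}$. On $\mathcal E$, each of the empirical CDFs under consideration that uses at least $M$ terms has uniform error at most $\varepsilon$. Choose $\alpha_0$ small enough that

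$$\varepsilon\le\rho/16,\qquad\rho\le\bar\gamma/8,\qquad B\le\alpha^{-10},\qquad KM\le\alpha^{-27}.$$

We show that the threshold is high at some time after the pilot and low when the pivots end. Lemma A.5 then applies.

**An early high threshold.** Let $n=Km\le2\alpha^{-13}$ and $n'=\lceil\alpha^{-15}\rceil$, so that $n+n'\le KM$. Put $q=\Phi^{-1}(\gamma+2\rho)$ and

$$Z_s:=\sum_{i\le s}\big(\mathbb I[\epsilon_i\le q]-\gamma-2\rho\big).$$

If $Z_s<-2\rho s$, fewer than $\gamma s$ of the first $s$ observations are at most $f(x^*)+q$. In that case $F_*(\tau_s)\ge\gamma+2\rho$.

Condition on $Z_n$, and apply Lemma A.2(b) to the next $n'$ steps with $u=|Z_n|+2\rho(n+n')+1$. Since $\mathbb E|Z_n|\le\sqrt n$, we obtain

$$\max_{n\le s\le KM}F_*(\tau_s)\ge\gamma+2\rho,\tag{A.8}$$

except with probability at most $C(\sqrt n+\rho(n+n')+1)/\sqrt{n'}\le C\alpha$.

**The number of pivots.** Call a visit to step 3 at time $t$ *regular* if both of the following hold:

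1. The empirical CDF of the first $t$ noise terms, and those of the first $M$ observations at each point, have uniform error at most $\varepsilon$.
2. The cutoff $\kappa$ is at distance greater than $\varepsilon$ from every $F_x(\tau_t)$.

Regularity is determined before the next pivot is drawn. Condition 1 holds on $\mathcal E$. Condition 2 fails with conditional probability at most $8K\varepsilon/\rho$. Since $g\le K\le1/\alpha$, the probability that any of the first $g+1$ visits is irregular is at most $C\alpha$.

At a regular visit,

$$S=\{x:F_x(\tau_t)>\kappa\}.$$

Thus $S$ contains every point that is better than one of its members.

Suppose that this visit follows a pivot $p$. All but at most $t/B$ of the first $t$ queries equal $p$, so

$$\#\{i\le t:\epsilon_i\le\tau_t-f(p)\}\le\lceil\gamma t\rceil+t/B\le(\gamma+2/B)t.$$

It follows that $F_p(\tau_t)\le\gamma+\rho/8+\varepsilon<\kappa$. Every member of $S$ is therefore strictly better than $p$.

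Let $Y_j$ be the number of points strictly better than the $j$th pivot. Set $Y_j=0$ if there is no such pivot or if any of the first $j$ visits is irregular, and set $Y_0=K$. At a regular visit, a uniform member of $S$ has at most $(|S|-1)/2$ strictly better points in expectation. Hence $\mathbb EY_{j+1}\le\mathbb EY_j/2$. Also $Y_K=0$, because successive pivots strictly improve. For either value in the definition of $g$, we obtain $\mathbb P(Y_g\ge1)\le\alpha$.

With probability at least $1-C\alpha$, the algorithm therefore uses at most $g$ pivots and reaches step 5 at a time

$$t\le KMB^g\le\alpha^{-27-10g}.$$

**The final test.** At that time $S$ is empty, so on $\mathcal E$ we have $F_*(\tau_t)\le\kappa+\varepsilon\le\gamma+\rho$. At least $\gamma t$ of the noise terms are at most $\tau_t-f(x^*)$, so also $F_*(\tau_t)\ge\gamma-\varepsilon$.

Together with (A.8), these inequalities allow us to apply Lemma A.5 with $G=F_*$. The optimum is not rejected, and the selected point has gap at most

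$$\frac C\rho\Big(\sqrt{\Lambda/M}+\sqrt{\rho\Lambda/m}+\Lambda/m\Big)\le C\alpha^{-9}(\alpha^{12}+\alpha^{10}+\alpha^{11})\le C\alpha.$$

Each earlier evaluation costs at most two, and the exceptional events cost at most $C\alpha T$ in expectation. This proves (4).

**Choice of accuracy.** For (a), take $\alpha=T^{-1/(24K)}$. Since $g\le K$ and $28+10K\le24K$, the first term of (4) is at most $2\alpha T$.

For (b), take $\alpha=e^{-\sqrt\Lambda/6}$ and a regular grid with $\lfloor\alpha^{-1/d}\rfloor^d$ points. With $\beta=\min\{\nu,1\}/2$, every $f$ in the unit ball of $\mathcal H_\nu$ satisfies $|f|\le1$ and

$$|f(x)-f(x')|\le\sqrt{2-2k(x,x')}\le C\|x-x'\|^\beta.$$

Restricting the queries to the grid thus adds at most $C\alpha^{\beta/d}T$ to the regret. Moreover, for large $T$,

$$(27+10g)\log(1/\alpha)\le\frac{20}{36\log2}\Lambda+\mathcal O(\sqrt\Lambda)\le0.9\Lambda.$$

The expected regret is therefore at most $2T^{0.9}+C(\alpha+\alpha^{\beta/d})T\le Te^{-c\sqrt{\log T}}$. ∎
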